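\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\sI{\mathcal{I}}
\def\sJ{\mathcal{J}}
\def\sH{\mathcal{H}}
\def\sN{\mathcal{N}}
\def\sP{\mathcal{P}}
\def\sR{\mathcal{R}}
\def\sX{\mathcal{X}}
\def\VS{\textbf{RBCD-VS}}
\def\ML{\textbf{RBCD-ML}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Random block coordinate descent with barrier subproblems:\\
linear programming and optimal transport in almost $\sqrt{\mathrm{rank}}$ epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random block coordinate descent (RBCD) solves a linear program with $N$ variables and $r$ independent equality constraints by repeatedly reoptimizing $l>r$ of the variables. Xie, Wang and Zhang proved that it converges linearly, but their iteration bounds are exponential, both for general linear programs and for optimal transport. We prove a polynomial bound for a version of the method in which the subproblems keep their logarithmic barrier term and the working sets are drawn by a multilevel rule. Suppose that the feasible set is bounded and that a strictly feasible point is given. For every constraint matrix and every $r<l\le N$, relative accuracy $\epsilon$ is reached in $\frac{N^{1+o(1)}\sqrt r}{l-r}\log(2V/\epsilon)$ expected iterations, where $V$ measures how far the starting point is from being centered. For $l\ge2r$ this is $N^{o(1)}\sqrt r\log(2V/\epsilon)$ passes over the data, working set selection included. Up to the factor $N^{o(1)}$, it matches the pass count of the Lee--Sidford interior point method, without reweighting the barrier. The result extends to products of convex sets of bounded dimension with arbitrary self-concordant barriers of bounded parameter. For $n\times n$ optimal transport with positive marginals and working sets of size $np$, $p\ge3$, it replaces a factor of order $n(n!)^2/p$ in the iteration bound by $n^{3/2+o(1)}/p$.
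\end{abstract}

\section{Introduction}

\paragraph{Background and motivation}
Many linear programs (LPs)
\begin{equation}\label{LP}
\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\ge0
\end{equation}
have far more variables than constraints. Write $N$ for the number of variables and $r$ for the rank of $A$. In discrete optimal transport (OT) between two sets of $n$ points, $N=n^2$ and $r=2n-1$. It is then attractive to reoptimize only a small random working set of variables at a time. The mini-batch interior point method of \cite{WXZ} does this for OT.

Xie, Wang and Zhang \cite{XWZ} placed that method in the framework of random block coordinate descent (RBCD) and analyzed it for general LP. With uniformly random working sets of size $l>r$, they showed that the expected optimality gap contracts by a factor $1-v$ per iteration, where
\[
v\ge\frac1{\binom Nl(N-l+1)}.
\]
For OT, a band-shaped working set of size $l=np$ gives $v\ge n(p-2)/((n^2-3)(n!)^2)$. They also proved that a working set achieving $v\ge1/(N-l+1)$ always exists, and left open how to find good working sets cheaply for a general matrix. For uniform sampling, exponential behavior does occur (Example~\ref{ex}).

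This leaves two questions. Can a feasible block method with cheaply drawn random working sets have a polynomial rate for every $A$? If so, can it compete with the best methods that update all variables at once?

\paragraph{Theoretical contributions}
We answer both questions affirmatively, measuring cost by iterations and by passes over the data (epochs). We assume a bounded feasible set and a strictly feasible starting point, and we change the method in two ways. First, each subproblem is solved only up to a prescribed point of its central path, as happens when an interior point solver is stopped early. The barrier weight tends to zero, so it introduces no bias in the limit. Second, the working sets are drawn from nested random subsets, which retain the geometrically dominant coordinates and those that have recently moved.

Our main result, Theorem~\ref{thm:main}, gives for \eqref{LP} and every $r<l\le N$ the expected iteration bound
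\begin{equation}\label{headline}
N^{o(1)}\cdot\frac{N}{l-r}\cdot\sqrt r\cdot\log\frac{2V}{\epsilon}.
\end{equation}
Here $\epsilon$ is the accuracy relative to a known bound on the range of the objective, and $V$ measures the centrality of the starting point. No condition number or Hoffman constant appears outside the logarithm. For $l\ge2r$, the bound is $N^{o(1)}\sqrt r$ epochs per digit of accuracy, including the reads needed to select the working sets. The classical bound for Newton's method on the same barrier is $\sqrt N$ epochs per digit.

The improvement from $\sqrt N$ to $\sqrt r$ comes from Theorem~\ref{thm:center}. Far from the minimizer, a Newton step on a self-concordant function is guaranteed only a constant decrease, at the price of one epoch. We show that block steps gain $N^{1-o(1)}/r$ per epoch. Changing the barrier weight by a factor $1+1/\sqrt r$ creates an excess of order $N/r$, so it is repaired in $N^{o(1)}$ epochs.

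The proof uses only self-concordance and separability. It therefore applies when each constraint $x_i\ge0$ is replaced by a low-dimensional convex set with a self-concordant barrier, such as an interval or a second-order cone.

The results concern exact real arithmetic. The iterates are dense, the factor $N^{o(1)}$ is not practical as it stands, and we report no numerical experiments.

\paragraph{Previous research on (R)BCD}
Without coupling constraints, randomized coordinate methods are well understood \cite{Nes12}, also for self-concordant objectives \cite{Lu}. With linear coupling, rates are known for smooth objectives without bounds on the variables \cite{NNG,NT}, and for a single equality together with bounds \cite{Beck,NP}. Tseng and Yun \cite{TY} treat general equalities and bounds, but their Gauss--Southwell-$q$ rule solves a full-size auxiliary problem to choose each working set. We know of no earlier polynomial bound for general LP for a feasible method that reoptimizes over small randomly drawn working sets.

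Several of our tools come from other settings. Volume sampling and the identity in Lemma~\ref{lem:vol} come from subset selection and regression \cite{AB,DW}, and volume sampling was applied to unconstrained coordinate descent in \cite{RK,MDK}. Recursing on a retained set plus a random sample goes back to Clarkson \cite{Cla}. Detecting dominant columns with a uniform sample follows \cite{CLM}. The proof of Lemma~\ref{lem:gsq} is a leave-one-out argument, in the spirit of the sampling lemma \cite{GW} and of algorithmic stability \cite{BE}. Retaining the coordinates that moved most was suggested by the momentum heuristic of \cite{XWZ}.

\paragraph{Existing algorithms for LP and OT}
Path following with the logarithmic barrier takes $O(\sqrt N)$ Newton steps per digit \cite{Ren}. Lee and Sidford \cite{LS} reduced this to $\tilde O(\sqrt r)$ by continually reweighting the barrier. Their construction is for scalar variables. We are not aware of an earlier bound of this type for arbitrary barriers on vector-valued coordinates.

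Lower arithmetic costs are achieved by maintaining the global Newton direction with data structures, sometimes sparsifying it at random \cite{CLS,LSZ,BLSS}. See \cite{MM,SP} for recent general LP algorithms and \cite{Chen} for network flows, including OT. We do not improve these operation counts. Our method differs from them in that it never uses a search direction on more than $l$ coordinates.

\paragraph{Organization}
Section~\ref{sec:setting} describes the problem and the subproblems. Section~\ref{sec:vs} analyzes RBCD with volume sampling. Section~\ref{sec:ml} develops the multilevel rule. Section~\ref{sec:main} derives the bounds for LP and OT, and Section~\ref{sec:end} concludes.

\medskip\noindent{\it Notation.}
We write $\sN=\{1,\dots,N\}$ and $\omega(t)=t-\log(1+t)$. The ratio $\omega(t)/t^2$ is decreasing, and $\omega(t)\ge t^2/4$ on $[0,1]$. The letter $C$ denotes absolute constants, which may differ between occurrences. We put $\chi(N)=\exp(C\sqrt{\log N\log\log N})=N^{o(1)}$ and assume $N\ge3$.

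\section{Linearly coupled problems and barrier subproblems}\label{sec:setting}

We study
\begin{equation}\label{P}
\min\ c^Tx\quad\text{subject to}\quad\sum_{i=1}^NA_ix_i=b,\quad x_i\in Q_i\subseteq\bR^{d_i},
\end{equation}
and call the vectors $x_i$ \emph{coordinates}.

\begin{assumption}\label{ass}
Each $Q_i$ is closed and convex with nonempty interior, and $d_i\le d$. It has a $\nu_i$-self-concordant barrier $\phi_i$ with positive definite Hessian, where $\nu_i\ge1$. The matrix $A=(A_1,\dots,A_N)$ has $r$ linearly independent rows, $1\le r<N$. The feasible set $\sX$ is bounded, and a strictly feasible point $x^0$ is given.
\end{assumption}

Put $\phi(x)=\sum_i\phi_i(x_i)$ and $\nu=\sum_i\nu_i$. For \eqref{LP} we take $\phi_i=-\log$, so that $d=1$ and $\nu=N$. Assumption~\ref{ass} is in force throughout, and $l$ is an integer with $r<l\le N$.

\paragraph{Block steps}
Until Section~\ref{sec:main}, fix a vector $g$ and let
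\[
F(x)=g^Tx+\phi(x)=\sum_if_i(x_i),\qquad f_i(u)=g_i^Tu+\phi_i(u).
\]
For strictly feasible $x$ and $\sI\subseteq\sN$, let $x^\sI$ minimize $F$ over the feasible points that agree with $x$ outside $\sI$. This minimizer exists, is unique and is strictly feasible. Define
\[
G(x;\sI)=F(x)-F(x^\sI).
\]
This is the barrier counterpart of $-q(x;\sI)$ in \cite{XWZ}, and it is nondecreasing in $\sI$. An \emph{iteration} is an update $x:=x^\sI$ with $|\sI|\le l$. All our algorithms change $x$ only through iterations.

The choice of $\sI$ cannot be left uniform, whichever subproblem is used.

\begin{example}\label{ex}
Minimize $x_1$ subject to $x_j+x_{j+1}=1$ for $j<r$, $\sum_{j>r}x_j=1$ and $x\ge0$. A feasible move that changes $x_1$ changes all of $x_1,\dots,x_r$. A uniform working set of size $l$ contains these coordinates with probability at most $(l/N)^r$.
\end{example}

\paragraph{Multipliers}
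Let $f_i^*$ be the convex conjugate of $f_i$. For $y\in\bR^r$, set
\[
\gamma_i(u,y)=f_i(u)+f_i^*(A_i^Ty)-y^TA_iu\in[0,\infty],\qquad z_i(y)=\nabla f_i^*(A_i^Ty),
\]
where $z_i(y)$ is defined when $f_i^*(A_i^Ty)<\infty$. A \emph{multiplier of $\sI$ at $x$} is a vector $y$ with $z_i(y)=x_i^\sI$ for all $i\in\sI$. One exists by the optimality conditions. For LP, with $s=g-A^Ty$, we have $z_i(y)=1/s_i$ and $\gamma_i(u,y)=us_i-1-\log(us_i)$.

\begin{lemma}\label{lem:dual}
For every $y$, we have $G(x;\sI)\le\sum_{i\in\sI}\gamma_i(x_i,y)$. Equality holds if $y$ is a multiplier of $\sI$ at $x$.
\end{lemma}
\begin{proof}
Since $\sum_{i\in\sI}A_i(x_i-x_i^\sI)=0$, the sum equals $G(x;\sI)+\sum_{i\in\sI}\gamma_i(x_i^\sI,y)$. The last terms are nonnegative, and they vanish for a multiplier.
\end{proof}

\paragraph{Local geometry}
Let $\|\cdot\|_u$ be the norm given by $\nabla^2\phi_i(u)$, let $\|\cdot\|_u^*$ be its dual, and let $\dist$ be the associated Riemannian distance on the interior of $Q_i$. For LP, $\dist(u,u')=|\log(u'/u)|$. The Newton decrement of the subproblem on $\sI$ is
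\[
\lambda(x;\sI)=\min_y\Big(\sum_{i\in\sI}\big(\|\nabla f_i(x_i)-A_i^Ty\|^*_{x_i}\big)^2\Big)^{1/2}.
\]
It can be computed in one pass over $\sI$, and we use it only in stopping tests. The next two lemmas are standard and are proved in the appendix.

\begin{lemma}\label{lem:sc}
There is an absolute constant $\eta_0\in(0,1/10]$ with the following properties.
\begin{itemize}
\item[(a)] $G(x;\sI)\ge\omega(\lambda(x;\sI))$. If $\lambda(x;\sI)\le1/2$, then $G(x;\sI)\le\lambda(x;\sI)^2$.
\item[(b)] Let $u$ be interior to $Q_i$, let $s\in\bR^{d_i}$, and put $u'=\nabla f_i^*(s)$. Consider
\[
\big(f_i(u)+f_i^*(s)-s^Tu\big)^{1/2},\qquad\|\nabla f_i(u)-s\|_u^*,\qquad\|u'-u\|_u,\qquad\dist(u,u'),
\]
where the last two are infinite if $u'$ is undefined. If one of the four is at most $\eta_0$, then each is at most twice any other.
\item[(c)] If $\dist(u,u')\le\eta_0$, the local norms at $u$ and $u'$ differ by a factor of at most $2$. If also $\dist(u,u'')\le\eta_0$, then
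\[
(\nabla f_i(u')-\nabla f_i(u''))^T(u'-u'')\ge\tfrac12\big(\|\nabla f_i(u')-\nabla f_i(u'')\|_u^*\big)^2.
\]
\end{itemize}
\end{lemma}

For $0<\delta\le1/4$, part (a) gives
\begin{equation}\label{test}
\lambda(x;\sI)^2\le\delta\ \Longrightarrow\ G(x;\sI)\le\delta,
\qquad
\lambda(x;\sI)^2>\delta\ \Longrightarrow\ G(x;\sI)\ge\delta/4.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $G_0\ge G_1\ge\dots\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $G_0$ deterministic, and let $T$ be a stopping time. Let $\beta>0$ and $0<\delta\le1\le\Theta$. Suppose that whenever $t<T$, we have $G_t\ge\delta/4$ and $\bE[G_t-G_{t+1}\mid\mathcal F_t]\ge\beta\min\{G_t,\Theta\}$. Then
\[
\bE T\le\beta^{-1}\big(G_0/\Theta+1+\log(4\Theta/\delta)\big).
\]
\end{lemma}

\section{Random block coordinate descent with volume sampling}\label{sec:vs}

We begin with a memoryless rule. It already has a polynomial rate, and it will form the bottom level of the final method.

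Let $B$ be a $\rho\times\bar m$ matrix of full row rank, with $\rho<l\le\bar m$. \emph{Volume sampling} draws a set $S$ of $l$ columns with probability proportional to $\det(B_SB_S^T)$. By the Cauchy--Binet formula, this is the same as drawing a basis with probability proportional to its squared determinant and adding $l-\rho$ other columns uniformly.

\begin{lemma}[cf.\ \cite{AB,DW}]\label{lem:vol}
For every $\xi\in\bR^{\bar m}$,
\[
\bE\min_y\|\xi_S-B_S^Ty\|_2^2=\frac{l-\rho}{\bar m-\rho}\min_y\|\xi-B^Ty\|_2^2.
\]
\end{lemma}
\begin{proof}
Append the row $\xi^T$ to $B$ to get $\tilde B$. For every set $S$ of columns,
\[
\det(\tilde B_S\tilde B_S^T)=\det(B_SB_S^T)\min_y\|\xi_S-B_S^Ty\|_2^2.
\]
By Cauchy--Binet, the sums of the two determinants over $|S|=l$ are $\binom{\bar m-\rho-1}{l-\rho-1}\det(\tilde B\tilde B^T)$ and $\binom{\bar m-\rho}{l-\rho}\det(BB^T)$. The expectation is their quotient.
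\end{proof}

For $\sJ\subseteq\sN$, let $B(x;\sJ)$ consist of a maximal set of independent rows of the matrix $\big(A_i\nabla^2\phi_i(x_i)^{-1/2}\big)_{i\in\sJ}$. For LP, the columns of the latter matrix are $x_iA_i$.

\begin{algorithm}[H]\caption{RBCD with volume sampling, $\VS(\sJ,\delta)$}\label{alg:vs}
\begin{algorithmic}
\WHILE{$\lambda(x;\sJ)^2>\delta$}
\STATE {\bf Step 1.} If $|\sJ|\le l$, let $\sI=\sJ$. Otherwise volume-sample $l$ columns of $B(x;\sJ)$, and let $\sI$ be the set of coordinates to which they belong.
\STATE {\bf Step 2.} $x:=x^\sI$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vs}
Let $0<\delta\le1/4$, and let $G_0$ be the initial value of $G(x;\sJ)$. Algorithm~\ref{alg:vs} stops with $G(x;\sJ)\le\delta$. It takes at most one iteration if $|\sJ|\le l$. Otherwise its expected number of iterations is at most
\[
\frac{16d|\sJ|}{l-r}\big(G_0+1+\log(4/\delta)\big).
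\]
\end{theorem}
\begin{proof}
The case $|\sJ|\le l$ is clear. Otherwise put $\alpha=(l-r)/(d|\sJ|)$ and $\lambda=\lambda(x;\sJ)$. Lemma~\ref{lem:vol} with $\xi=(\nabla^2\phi_i(x_i)^{-1/2}\nabla f_i(x_i))_{i\in\sJ}$ gives $\bE\lambda(x;\sI)^2\ge\alpha\lambda^2$. Since $\lambda(x;\sI)\le\lambda$ and $\omega(t)/t^2$ decreases,
\[
\bE G(x;\sI)\ge\bE\,\omega(\lambda(x;\sI))\ge\alpha\,\omega(\lambda)\ge\frac\alpha{16}\min\{G(x;\sJ),1\}.
\]
For the last inequality, use $\omega(\lambda)\ge\lambda^2/4\ge G(x;\sJ)/4$ if $\lambda\le1/2$, and $\omega(\lambda)\ge1/16$ otherwise. An iteration lowers $G(x;\sJ)$ by exactly $G(x;\sI)$. Now apply \eqref{test} and Lemma~\ref{lem:drift} with $\Theta=1$.
\end{proof}

\section{Multilevel random block coordinate descent}\label{sec:ml}

For $\sJ=\sN$, the bound of Theorem~\ref{thm:vs} is proportional to $N+NG_0$. In this section we replace it by $N+rG_0$, up to a factor $\chi(N)$. Fix
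\begin{gather*}
\eta=\eta_0/200,\qquad K=\max\big\{8,\lceil e^{\sqrt{\log N\log\log N}}\rceil\big\},\qquad\Lambda=\lceil\log_2(8N)\rceil,\\
s=32rK\Lambda,\qquad m_0=2Ks\lceil128K/\eta^2\rceil\le CrK^3\log N.
\end{gather*}
For a set $\sJ$ of size $m>m_0$, put
\[
k=\lceil m/K\rceil,\qquad M=\Big\lfloor\frac m{2Ks}\Big\rfloor,\qquad\Theta=\frac{\eta^2M}{128K}.
\]
These definitions imply
\begin{equation}\label{par}
1\le\Theta\le N,\qquad m/\Theta\le2m_0,\qquad 2\Theta/\eta^2\le k,\qquad3k\le4m/K\le m.
\end{equation}

\paragraph{Working set selection}
At the current point $x$, let $W_i=A_i\nabla^2\phi_i(x_i)^{-1}A_i^T$. We say that a set $\sP$ \emph{dominates} $i$ if $W_i\preceq\sum_{j\in\sP}W_j$. In terms of the seminorms $|y|_i=\|A_i^Ty\|^*_{x_i}$, this means
\begin{equation}\label{dom}
|y|_i^2\le\sum_{j\in\sP}|y|_j^2\qquad\text{for all }y\in\bR^r.
\end{equation}
Thus a change of multiplier that is small on $\sP$ is also small at $i$. A \emph{core} $\sH\subseteq\sJ$ is built as follows.
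\begin{enumerate}
\item Draw $M$ disjoint \emph{groups} of $s$ elements of $\sJ$ uniformly at random.
\item Draw $\Lambda$ test groups from these, uniformly and with replacement. Let $\mathcal E$ be the set of $i\in\sJ$ that some test group fails to dominate.
\item Let $\sH$ be the union of all $M$ groups. If $|\mathcal E|\le m/(2K)$, add $\mathcal E$ to $\sH$.
\end{enumerate}
In all cases $m/(4K)\le|\sH|\le m/K$. We call the core \emph{valid} if every $i\in\sJ\setminus\sH$ is dominated by at least $M/2$ groups.

\begin{lemma}\label{lem:core}
The core is valid with probability at least $3/4$.
\end{lemma}
\begin{proof}
Take any $s+1$ coordinates, and let $W$ be the sum of their matrices. If $i$ is one of them and the other $s$ do not dominate it, then $W_i\not\preceq W/2$. Hence $\tr(W^+W_i)>1/2$, where $W^+$ is the pseudoinverse. These traces sum to at most $r$, so there are at most $2r$ such $i$.

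By symmetry, a random group therefore fails to dominate a uniformly random outside element with probability at most $2r/(s+1)$. A group dominates its own members. Thus $\bE|\mathcal E|\le2rm\Lambda/s=m/(16K)$, and $|\mathcal E|>m/(2K)$ has probability at most $1/8$.

Given the groups, a coordinate dominated by fewer than $M/2$ of them avoids $\mathcal E$ with probability at most $2^{-\Lambda}$. The probability that any such coordinate does so is at most $m2^{-\Lambda}\le1/8$.
\end{proof}

\begin{algorithm}[H]\caption{Multilevel RBCD, $\ML(\sJ,\delta)$}\label{alg:ml}
\begin{algorithmic}
\STATE {\bf (Initialization)} If $|\sJ|\le\max\{l,m_0\}$, run $\VS(\sJ,\delta)$ and return. Otherwise let $\delta'=\eta^2\delta/K$.
\WHILE{$\lambda(x;\sJ)^2>\delta$}
\STATE {\bf Step 1.} Let $w^0=x$, and build a core $\sH$ at $w^0$.
\STATE {\bf Step 2.} Split $\sJ\setminus\sH$ into sets $\sJ_1,\dots,\sJ_K$ of size at most $k$. For $\sigma=1,\dots,K$, call $\ML(\sH\cup\sJ_\sigma,\delta')$.
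\STATE {\bf Step 3.} Form $\sH'$ by adding to $\sH$ the $k$ elements $i\in\sJ\setminus\sH$ with largest $\|x_i-w_i^0\|_{w_i^0}$.
\STATE {\bf Step 4.} Repeat $K$ times: draw a uniform $k$-subset $\sR$ of $\sJ\setminus\sH'$ and call $\ML(\sH'\cup\sR,\delta')$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

One execution of Steps 1--4 is a \emph{round}. It makes $2K$ recursive calls on sets whose sizes lie between $m/(4K)$ and $4m/K$. A call changes only the coordinates in its set and never increases $F$.

\paragraph{Analysis of one round}
The idea is as follows. If a round gains less than $\Theta$, most groups hardly move. The multipliers of all its subproblems then nearly agree on most groups, and hence, by \eqref{dom}, at every coordinate outside the core. Steps 2 and 3 ensure that each coordinate outside $\sH'$ is close to equilibrium with one of these multipliers, and therefore with all of them. No rare coordinate can then hide a large violation, and uniform sampling captures its proportional share of the gap.

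Let $0<\delta\le1/4$. We assume here that the recursive calls terminate almost surely, which is established inductively in Theorem~\ref{thm:center}. Let $\sI_\sigma$ be the set of the $\sigma$th call of the round, and let $w^\sigma$ be the point after that call. Let $y^\sigma$ be a multiplier of $\sI_\sigma$ at $w^{\sigma-1}$. It is also a multiplier at $w^\sigma$, and $G(w^\sigma;\sI_\sigma)\le\delta'$. The seminorms $|\cdot|_i$ always refer to $w^0$.

The next two lemmas concern a time $\tau$ such that
\begin{equation}\label{quiet}
\text{the core is valid},\qquad K\le\tau<2K,\qquad F(w^0)-F(w^\tau)\le\Theta.
\end{equation}
Call $y$ \emph{admissible} if $\sum_{j\in\sH}\gamma_j(w_j^\tau,y)\le\Theta$.

\begin{lemma}\label{lem:unif}
Assume \eqref{quiet}. Let $y$ and $y'$ be admissible, and let $i\in\sJ\setminus\sH'$.
\begin{itemize}
\item[(a)] There is a group $\sP$ dominating $i$ such that, for all $j\in\sP$, both $z_j(y)$ and $z_j(y')$ are within distance $\eta$ of $w_j^0$.
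\item[(b)] The points $z_i(y)$ and $z_i(y')$ are defined. They and $w_i^\tau$ are within distance $61\eta$ of $w_i^0$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dual},
\begin{equation}\label{activity}
\sum_{\sigma=1}^\tau\sum_{j\in\sI_\sigma}\big[\gamma_j(w_j^{\sigma-1},y^\sigma)+\gamma_j(w_j^\sigma,y^\sigma)\big]
\le F(w^0)-F(w^\tau)+2\tau\delta'\le2\Theta.
\end{equation}
For $j\in\sH$, define
\[
e_j=\gamma_j(w_j^\tau,y)+\gamma_j(w_j^\tau,y')+\sum_{\sigma=1}^\tau\big[\gamma_j(w_j^{\sigma-1},y^\sigma)+\gamma_j(w_j^\sigma,y^\sigma)\big].
\]
Every $\sI_\sigma$ contains $\sH$, so $\sum_{j\in\sH}e_j\le4\Theta$. At least $M/2$ disjoint groups dominate $i$. One of them, $\sP$, therefore satisfies
\[
\sum_{j\in\sP}e_j\le8\Theta/M=\eta^2/(16K).
\]
For $j\in\sP$, consider the chain
\[
w_j^0,\ z_j(y^1),\ w_j^1,\ z_j(y^2),\ \dots,\ z_j(y^\tau),\ w_j^\tau,
\]
followed by either $z_j(y)$ or $z_j(y')$. It has at most $4K$ links. By Lemma~\ref{lem:sc}(b), the length of each link is at most twice the square root of the corresponding term of $e_j$. By Cauchy--Schwarz, every point of the chain is within distance $4\sqrt{Ke_j}\le\eta$ of $w_j^0$. This proves (a).

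Let $Y=\{y^1,\dots,y^\tau,y,y'\}$. For $\hat y\in Y$ and $j\in\sP$, Lemma~\ref{lem:sc}(b) now gives $\|\nabla f_j(w_j^0)-A_j^T\hat y\|^*_{w_j^0}\le8\sqrt{Ke_j}$. By the triangle inequality and \eqref{dom},
\begin{equation}\label{agree}
|\hat y-\check y|_i\le\Big(\sum_{j\in\sP}256Ke_j\Big)^{1/2}\le4\eta\qquad\text{for all }\hat y,\check y\in Y.
\end{equation}

Next we bound the movement of $i$ in Step 2. A coordinate $j\in\sJ_\sigma$ satisfies $w_j^{\sigma-1}=w_j^0$ and $w_j^\sigma=w_j^K$. If $\gamma_j(w_j^0,y^\sigma)+\gamma_j(w_j^K,y^\sigma)\le\eta^2$, then $\dist(w_j^0,w_j^K)\le3\eta$, and hence $\|w_j^K-w_j^0\|_{w_j^0}\le6\eta$. By \eqref{activity} and \eqref{par}, at most $2\Theta/\eta^2\le k$ coordinates of $\sJ\setminus\sH$ move by more than $6\eta$ in this norm. Step 3 puts all of them in $\sH'$. Since $i\notin\sH'$, we obtain $\dist(w_i^0,w_i^K)\le12\eta$.

For every $\sigma\le\tau$ with $i\in\sI_\sigma$, we have $\gamma_i(w_i^\sigma,y^\sigma)\le\delta'\le\eta^2/4$, so
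\begin{equation}\label{visit}
\dist(w_i^\sigma,z_i(y^\sigma))\le\eta.
\end{equation}
Take the $\sigma\le K$ with $i\in\sJ_\sigma$. Then $\dist(w_i^0,z_i(y^\sigma))\le13\eta$, and so $\|\nabla f_i(w_i^0)-A_i^Ty^\sigma\|^*_{w_i^0}\le26\eta$. By \eqref{agree}, the same norm is at most $30\eta$ with any $\hat y\in Y$ in place of $y^\sigma$. Hence $z_i(\hat y)$ is defined and within distance $60\eta$ of $w_i^0$ for every $\hat y\in Y$. Finally, apply \eqref{visit} to the last $\sigma\le\tau$ with $i\in\sI_\sigma$. This gives $\dist(w_i^0,w_i^\tau)\le61\eta$.
\end{proof}

We can now prove a barrier form of the expected Gauss--Southwell-$q$ rule of \cite{XWZ}. Its constant is proportional to the sampled fraction $1/K$, and it holds for gaps as large as $\Theta$.

\begin{lemma}\label{lem:gsq}
Assume \eqref{quiet}, and let $\sR$ be a uniform $k$-subset of $\sJ\setminus\sH'$. Then
\[
\Gamma:=\bE\,G(w^\tau;\sH'\cup\sR)\ \ge\ \frac{\min\{G(w^\tau;\sJ),\Theta\}}{2600K}.
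\]
\end{lemma}
\begin{proof}
Write $x=w^\tau$. We may assume $\Gamma\le\Theta/4$. For every set $\sI$, fix a multiplier $y(\sI)$ at $x$. Let $\sI'$ be the union of $\sH'$ and a uniform $(k-1)$-subset of $\sJ\setminus\sH'$. By monotonicity, $\bE G(x;\sI')\le\Gamma$. Hence $G(x;\sI')\le\Theta/2$ with probability at least $1/2$.

Fix such a set $\sI'$ and any $i\in\sJ\setminus\sI'$. Put $y'=y(\sI')$ and $y=y(\sI'\cup\{i\})$. We claim that
\begin{equation}\label{loo}
\gamma_i(x_i,y')\le36^2\,\gamma_i(x_i,y).
\end{equation}
The vector $y'$ is admissible by Lemma~\ref{lem:dual}. Lemma~\ref{lem:unif}(b), applied to the pair $y',y'$, gives $\dist(x_i,z_i(y'))\le122\eta\le\eta_0$. Thus $\gamma_i(x_i,y')\le4\eta_0^2\le1/2$. By Lemma~\ref{lem:dual}, $G(x;\sI'\cup\{i\})\le\Theta/2+1/2\le\Theta$, so $y$ is admissible too. Lemma~\ref{lem:unif} now applies to the pair $y,y'$. It provides a group $\sP$ and shows that $\dist(x_i,z_i(y))\le\eta_0$.

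Both block minimizers are feasible:
\[
\sum_{j\in\sI'}A_j(z_j(y')-x_j)=0,\qquad\sum_{j\in\sI'\cup\{i\}}A_j(z_j(y)-x_j)=0.
\]
Subtract these equations and take the inner product with $y-y'$:
\[
\sum_{j\in\sI'}(y-y')^TA_j\big(z_j(y)-z_j(y')\big)=(y-y')^TA_i\big(x_i-z_i(y)\big).
\]
Each term on the left is nonnegative, because $f_j^*$ is convex. Keep only the terms with $j\in\sP$. By Lemma~\ref{lem:sc}(c) and \eqref{dom}, the left side is at least $\frac12\sum_{j\in\sP}|y-y'|_j^2\ge\frac12|y-y'|_i^2$. By Lemma~\ref{lem:sc}(b) and (c), the right side is at most
\[
|y-y'|_i\,\|x_i-z_i(y)\|_{w_i^0}\le4|y-y'|_i\sqrt{\gamma_i(x_i,y)}.
\]
Therefore $|y-y'|_i\le8\sqrt{\gamma_i(x_i,y)}$, and
\[
\|\nabla f_i(x_i)-A_i^Ty'\|^*_{x_i}\le\|\nabla f_i(x_i)-A_i^Ty\|^*_{x_i}+2|y-y'|_i\le18\sqrt{\gamma_i(x_i,y)}.
\]
Another use of Lemma~\ref{lem:sc}(b) proves \eqref{loo}.

Now apply Lemma~\ref{lem:dual} to $\sJ$ with the vector $y(\sI')$. On an event of probability at least $1/2$,
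\begin{equation}\label{cert}
G(x;\sJ)\le G(x;\sI')+36^2\sum_{i\in\sJ\setminus\sI'}\gamma_i\big(x_i,y(\sI'\cup\{i\})\big).
\end{equation}
The right side is nonnegative for every $\sI'$, and we bound its unconditional expectation. If $i$ is uniform in $\sJ\setminus\sI'$, then $\sI'\cup\{i\}$ is distributed as $\sH'\cup\sR$, and given this set, $i$ is uniform in $\sR$. By Lemma~\ref{lem:dual}, the average summand in \eqref{cert} thus has expectation at most $\Gamma/k$. The sum has expectation at most $m\Gamma/k\le K\Gamma$. It follows that $\frac12G(x;\sJ)\le(1+36^2K)\Gamma\le1300K\Gamma$.
\end{proof}

\begin{lemma}\label{lem:round}
A round started at $w^0$ decreases $F$ by at least $10^{-5}\min\{G(w^0;\sJ),\Theta\}$ in expectation.
\end{lemma}
\begin{proof}
Let $\mu=\min\{G(w^0;\sJ),\Theta\}$. By \eqref{test}, $\mu\ge\delta/4$, and so $\delta'\le4\eta^2\mu/K$. Condition on a valid core. Let $E_\tau$ be the event $F(w^0)-F(w^\tau)\le\mu/2$. These events decrease with $\tau$. If $E_{2K}$ has probability below $1/2$, the expected decrease is at least $\mu/4$.

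Otherwise every $E_\tau$ has probability at least $1/2$. On $E_\tau$, with $K\le\tau<2K$, condition \eqref{quiet} holds and $G(w^\tau;\sJ)\ge\mu/2$. The next call decreases $F$ by at least $G(w^\tau;\sI_{\tau+1})-\delta'$. By Lemma~\ref{lem:gsq}, its conditional expected decrease is at least
\[
\frac\mu{5200K}-\delta'\ge\frac{10^{-4}\mu}K.
\]
No call increases $F$. Summing over the $K$ values of $\tau$ therefore gives an expected decrease of at least $10^{-4}\mu/2$. Lemma~\ref{lem:core} completes the proof.
\end{proof}

\paragraph{Total number of iterations}
The recursive calls of a round have total size at most $8m$. Each level of the recursion thus costs only a logarithmic factor.

\begin{theorem}\label{thm:center}
Start $\ML(\sN,1/4)$ at any strictly feasible $x$, and let $G_0=G(x;\sN)$. It stops almost surely, with $G(x;\sN)\le1/4$. Its expected number of iterations is at most
\[
d\,\chi(N)\,\frac{N+rG_0}{l-r}.
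\]
The expected number of times that a coordinate is read for working set selection or stopping tests is at most $l$ times this bound.
\end{theorem}
\begin{proof}
Sizes shrink by a factor of at least $K/4$ per level, so the depth is at most $D=\log N/\log(K/4)$. Every tolerance is therefore at least $\frac14(\eta^2/K)^D\ge N^{-C}$. Consequently, all logarithms arising from Lemma~\ref{lem:drift} are at most $C\log N$.

Define the \emph{work} of a call as $l-r$ times its number of iterations, plus the sizes of the sets of all rounds performed in it at any depth. Define its \emph{gain} $Z$ as its total decrease of $F$. The initial gap of a terminating call is at most $Z+1/4$. We show, by induction from the bottom, that a call on a set of size $m$ with at most $j$ levels below it terminates almost surely and satisfies
\begin{equation}\label{work}
\bE[\text{work}]\le a_j\,(m+m_0\,\bE Z),\qquad a_j=(d+K)(C\log N)^{j+1}.
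\end{equation}

Every call has $m\ge l/(4K)$, because it is either the top call or the child of a call of size greater than $l$. If $m\le l$, the work is thus at most $l\le4Km$. If $l<m\le m_0$, Theorem~\ref{thm:vs} bounds the expected work by $Cdm(\bE Z+\log N)$. Both cases give \eqref{work}.

Now let $m>\max\{l,m_0\}$. The recursive calls terminate by induction. By Lemmas~\ref{lem:round} and~\ref{lem:drift}, the number $T$ of rounds has finite expectation, and
\[
\bE T\le C(\bE Z/\Theta+\log N).
\]
Apply the induction hypothesis to each recursive call, conditionally on its past. The sizes of the calls in one round sum to at most $8m$, and the gains of all the calls sum to $Z$. Hence
\[
\bE[\text{work}]\le(1+8a_{j-1})\,m\,\bE T+a_{j-1}m_0\,\bE Z.
\]
Since $m/\Theta\le2m_0$, this proves \eqref{work}.

At the top level, $Z\le G_0$ and $m_0\le CrK^3\log N$. The expected work is therefore at most
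\[
dK^4(C\log N)^{D+2}(N+rG_0)\le d\,\chi(N)(N+rG_0),
\]
by the choice of $K$. This gives the iteration bound.

A round on a set of size $m$ makes $O(m)$ reads, counting its own stopping test and the last stopping test of each of its recursive calls. An iteration of Algorithm~\ref{alg:vs} makes $O(\max\{l,m_0\})=O(lK^3\log N)$ reads. The last test at the top level makes $N$ reads. The bound on reads follows after enlarging the constant in $\chi$.
\end{proof}

\section{Convergence for standard LP and optimal transport}\label{sec:main}

We now vary the linear term $g$ by the usual two-phase path following scheme \cite{NN}. Let $V\ge1$ and $\Delta>0$ be known numbers such that
\[
\nabla\phi(x^0)^T(x-x')\le V,\qquad c^T(x-x')\le\Delta\qquad\text{for all }x,x'\in\sX.
\]
If $x^0$ is the analytic center, we can take $V=1$. For LP, $V=N\max_{x\in\sX}\max_ix_i/x_i^0$ is always valid. To \emph{center for $g$} means to run $\ML(\sN,1/4)$ on $F=g^Tx+\phi$, starting from the current point.

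\begin{algorithm}[H]\caption{Path following by RBCD}\label{alg:path}
\begin{algorithmic}
\STATE {\bf (Initialization)} Let $x=x^0$, $t=1$ and $h=\frac12\sqrt{N/(r\nu)}$.
\STATE {\bf Step 1.} While $t>1/V$: set $t:=t/(1+h)$ and center for $-t\nabla\phi(x^0)$.
\STATE {\bf Step 2.} Set $t:=1/\Delta$ and center for $tc$.
\STATE {\bf Step 3.} While $t<2\nu/(\epsilon\Delta)$: set $t:=(1+h)t$ and center for $tc$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $r<l\le N$ and $0<\epsilon<1$. Algorithm~\ref{alg:path} keeps all iterates strictly feasible and stops almost surely at a point with $c^Tx-\min_{x'\in\sX}c^Tx'\le\epsilon\Delta$. Its expected number of iterations is at most
\[
d\,\chi(N)\cdot\frac N{l-r}\cdot\sqrt{\frac{r\nu}N}\cdot\log\frac{2\nu V}\epsilon.
\]
The expected number of coordinate reads for working set selection and stopping tests is at most $l$ times this bound. In particular, \eqref{headline} holds for LP, and more generally whenever $d$ and $\nu/N$ are bounded.
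\end{theorem}
\begin{proof}
Let $\bar g$ be either $-\nabla\phi(x^0)$ or $c$. Put $F_t(x)=t\bar g^Tx+\phi(x)$. Let $x(t)$ be its minimizer on $\sX$, and let $\Phi(t)=F_t(x(t))$. In this proof, local norms are those of $\phi$ restricted to $\{Ax=b\}$. The optimality condition and the barrier inequality give $t\|\bar g\|^*_{x(t)}\le\sqrt\nu$.

Suppose $F_t(x)-\Phi(t)\le1/4$. Self-concordance gives $\omega(\|x-x(t)\|_{x(t)})\le1/4<\omega(1)$, so
\begin{equation}\label{near}
t\,|\bar g^T(x-x(t))|\le\sqrt\nu.
\end{equation}
Moreover, $\Phi'(t)=\bar g^Tx(t)$ and $\Phi''(t)=-(\|\bar g\|^*_{x(t)})^2\ge-\nu/t^2$. Thus $\Phi(t)-\nu\log t$ is convex. For $t'=\theta t$ with $|\theta-1|\le h\le1/2$, it follows that
\[
F_{t'}(x(t))-\Phi(t')=\Phi(t)+(t'-t)\Phi'(t)-\Phi(t')\le\nu(\theta-1-\log\theta)\le\nu h^2.
\]
Together with \eqref{near}, this gives
\begin{equation}\label{stage}
F_{t'}(x)-\Phi(t')\le\tfrac14+h\sqrt\nu+\nu h^2\le N/r.
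\end{equation}

The point $x^0$ is the exact minimizer at the start of Step 1. So every centering in Steps 1 and 3 starts with gap at most $N/r$. In Step 2, the objective changes by a linear function whose oscillation on $\sX$ is at most $2$. That centering starts with gap at most $9/4\le3N/r$.

By Theorem~\ref{thm:center}, each centering takes at most $4d\chi(N)N/(l-r)$ expected iterations. There are at most $Ch^{-1}\log(2\nu V/\epsilon)$ centerings. This gives both complexity bounds after enlarging the constant in $\chi$.

Finally, the standard central path bound $c^Tx(t)-\min_{\sX}c^Tx'\le\nu/t$ \cite{NN} and \eqref{near} show that the last iterate has gap at most $2\nu/t\le\epsilon\Delta$.
\end{proof}

\begin{remark}
The memoryless rule alone is also polynomial. Take $h=1/(2\sqrt\nu)$ and center with $\VS(\sN,1/4)$. The same proof shows that every centering starts with gap at most $9/4$. Theorem~\ref{thm:vs} then gives $O\big(\frac{dN}{l-r}\sqrt\nu\log(2\nu V/\epsilon)\big)$ expected iterations. This avoids the factor $\chi(N)$, but it has $\sqrt N$ in place of $\sqrt r$ for LP, and each draw depends on all $N$ coordinates.
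\end{remark}

\paragraph{Optimal transport}
Let $a,a'\in\bR^n$ be probability vectors and let $(c_{ij})$ be a nonconstant real cost matrix. The OT problem minimizes $\sum_{i,j}c_{ij}x_{ij}$ over nonnegative matrices with row sums $a$ and column sums $a'$.

\begin{corollary}
Suppose that all entries of $a$ and $a'$ are at least $a_{\min}>0$, and let $l=np$ with $3\le p\le n$. Start Algorithm~\ref{alg:path} at the product plan $x^0_{ij}=a_ia'_j$. It returns a feasible plan whose cost exceeds the unregularized optimum by at most $\epsilon(\max c_{ij}-\min c_{ij})$. The expected number of iterations is at most
\[
\frac{n^{3/2+o(1)}}p\,\log\frac1{a_{\min}\epsilon}.
\]
\end{corollary}
\begin{proof}
After removing one redundant constraint, $N=\nu=n^2$, $r=2n-1$ and $l-r\ge np/3$. Plans have total mass one, so we may take $V=a_{\min}^{-2}$ and $\Delta=\max c_{ij}-\min c_{ij}$. Apply Theorem~\ref{thm:main} and use $n\le1/a_{\min}$.
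\end{proof}

For the same working set size, the rate proved in \cite{XWZ} guarantees this accuracy in expectation after $\frac{(n^2-3)(n!)^2}{n(p-2)}\log(1/\epsilon)$ iterations.

\section{Conclusion}\label{sec:end}

With barrier subproblems and multilevel sampling, RBCD has a polynomial convergence rate on every bounded LP with a strictly feasible start. This holds for every working set size above the rank. For $l\ge2r$, the method needs $N^{o(1)}\sqrt r$ epochs per digit of accuracy. The same bound holds for products of convex sets of bounded dimension and barrier parameter. The dependence on the rank comes entirely from how often each coordinate is revisited, since the barrier is never reweighted.

We leave open whether $\chi(N)$ can be replaced by a polylogarithmic factor, whether a nonrecursive sampling rule achieves the same rate, and whether the network structure of OT allows the factor $\sqrt r$ to be removed.

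\appendix
\section{Proof of Lemma~\ref{lem:sc}}

Put $\omega_*(t)=-t-\log(1-t)$ for $0\le t<1$. We use the following published facts about a self-concordant function $f$ with positive definite Hessian that tends to infinity at the boundary of its domain. Items 1--3 are in \cite{NN} and \cite[Chapter 5]{Nes18}, and item 4 is in \cite{NTodd}. Let $t=\|u'-u\|_u$. The upper bounds in items 1 and 4 require $t<1$, which implies that $u'$ lies in the domain.
\begin{enumerate}
\item $\omega(t)\le f(u')-f(u)-\nabla f(u)^T(u'-u)\le\omega_*(t)$. If $t<1$, then $(1-t)^2\nabla^2f(u)\preceq\nabla^2f(u')\preceq(1-t)^{-2}\nabla^2f(u)$.
\item If $\lambda$ is the Newton decrement at $u$, then $f(u)-\inf f\ge\omega(\lambda)$. If $\lambda<1$, then $f(u)-\inf f\le\omega_*(\lambda)$.
\item The conjugate $f^*$ is a function of the same kind. Its domain is the range of $\nabla f$, and $\nabla^2f^*(\nabla f(u))=\nabla^2f(u)^{-1}$. In particular, $\nabla f$ is an isometry between the two Hessian metrics.
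\item $\log(1+t)\le\dist(u,u')\le-\log(1-t)$.
\end{enumerate}

Part (a) is item 2 for the restriction of $F$ to the affine space of the subproblem, together with $\omega_*(\lambda)\le\lambda^2$ for $\lambda\le1/2$.

For (b), let $\gamma=f_i(u)+f_i^*(s)-s^Tu$ and $v=\|\nabla f_i(u)-s\|_u^*$. Item 1, applied to $f_i^*$ at $\nabla f_i(u)$, gives $\omega(v)\le\gamma\le\omega_*(v)$. By item 3, the bounds of item 4 hold both with $t=v$ and with $t=\|u'-u\|_u$. Hence, as any one of $\sqrt{2\gamma}$, $v$, $\|u'-u\|_u$ and $\dist(u,u')$ tends to zero, all do, and their ratios tend to one, uniformly over $f_i$. Since $\sqrt2<2$, part (b) holds for small $\eta_0$.

The first claim of (c) follows from (b) and item 1. For the second, (b) shows that the segment from $\nabla f_i(u')$ to $\nabla f_i(u'')$ lies in the ball of radius $2\eta_0$ about $\nabla f_i(u)$ in the norm $\|\cdot\|_u^*$. On that ball,
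\[
\nabla^2f_i^*\succeq(1-2\eta_0)^2\nabla^2f_i(u)^{-1}\succeq\tfrac12\nabla^2f_i(u)^{-1}.
\]
Integrating along the segment proves the claim. \qed

\section{Proof of Lemma~\ref{lem:drift}}

Define
\[
\Psi(G)=\int_0^G\frac{du}{\min\{\max\{u,\delta/4\},\Theta\}}.
\]
This function is nonnegative and concave. For $t<T$, concavity gives
\[
\bE[\Psi(G_t)-\Psi(G_{t+1})\mid\mathcal F_t]\ge\frac{\bE[G_t-G_{t+1}\mid\mathcal F_t]}{\min\{G_t,\Theta\}}\ge\beta.
\]
Sum over $t<\min\{T,j\}$ and let $j\to\infty$. This yields $\beta\,\bE T\le\Psi(G_0)\le1+\log(4\Theta/\delta)+G_0/\Theta$. \qed

\end{document}
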